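# When Can a Gate Win Forever? Limits of Horizon-Free Gating in Multi-Agent Debate

Claude

*Autonomous unpublished manuscript*

## Abstract

A gate in multi-agent debate decides, round by round, whether agents see their peers' answers. In the answer-level model of Anonymous (2026), an optimal gate is known for two answers. We study any number of answers, for gates whose interaction weight is at most $\bar\rho<1$ and that are not told the final round. Let $D$ be the correct answer's best equilibrium margin over constant weights. For $D\ne0$, we prove that some gate drives accuracy to one, as agents and rounds grow, if and only if a constant weight does. This holds even for gates that know the correct answer.

When $D<0$, every such gate has eventual error $\Omega(p_{\min}/\log^2(1/p_{\min}))$. Here $p_{\min}$ is the smallest baseline probability, and the constant depends on $D$, $\bar\rho$, and the smallest redraw probability. The bound is tight up to logarithms. On a family of three-answer questions, a gate that never reads an answer has error $O(p_{\min}\log(1/p_{\min}))$, while voting, every constant weight, and the known oracle rule have accuracy tending to zero.

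Finally, the practical gate proposed for this model need not have a limiting accuracy. With many answers, a suitable threshold, and a large group, it elects in nearly all rounds an answer that loses at every constant weight.

## 1 Introduction

Multi-agent debate (MAD) lets language-model agents revise their answers after seeing one another (Du et al., 2023). Anonymous (2026) compare it with majority voting (MV) and self-refinement (SR) in a model built on generation quality and answer stability. They show that two nonzero margins determine the eventual ordering of the three methods. They also propose *gated debate*, which switches peer information on and off, and prove that an oracle gate is optimal at every round when there are two answers.

These two results have different scopes. The ordering covers any number of answers but a constant interaction weight, while the gating guarantee covers changing weights but only two answers. With three answers, the correct one can be more stable than one rival and less stable than another. Interaction then helps against the first rival and hurts against the second, so switching might achieve what no constant weight can. We therefore ask: *can a gate keep the correct answer in the lead when every constant weight fails to?*

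We answer this question for *horizon-free* gates, which are not told when the final vote will be taken. Both gates of Anonymous (2026) are of this kind. Throughout, the weight is at most $\bar\rho<1$. We make three contributions:

- **A lower bound for every gate.** If the correct answer strictly loses at every constant-weight equilibrium, then in a large group it also loses, with high probability, at least once in any window of an explicit length. The gate may use the label, the full history, and different weights for different agents.

- **A nearly matching example.** With three answers, a periodic gate with a random phase attains the lower bound up to logarithmic factors. Its accuracy can be arbitrarily close to one on questions where the oracle rule has limiting accuracy zero.

- **No eventual ordering for the practical gate.** On a question with many answers and for a suitable threshold, the baseline-mode gate oscillates forever in the large-group limit. Averaged over rounds, it can be far worse than both protocols it switches between, even when its reference answer is correct.

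## 2 Related Work

**Theory of Multi-Agent Debate.** Choi et al. (2025) model debate beliefs as martingales, and Zhang et al. (2026) add verification to obtain a drift toward the truth. The closest work is Anonymous (2026). The model, the equilibrium formula, the constant-weight limits, and the two named gates below are theirs. Their analysis of changing weights rests on a monotone coupling for two answers. Our lower bound needs no monotonicity.

**Selective Debate.** Zhang et al. (2026) debate only under weak consensus and stop early. Li et al. (2026) find that freezing a debate can lose more corrections than it prevents collapses. These studies evaluate particular rules empirically, whereas we bound a whole class of rules within one model.

**Constant and Time-Varying Control.** The population dynamics resemble Kingman's (1978) selection–mutation model, which Yuan (2020) studies with random mutation probabilities. Constant input maximizes average throughput in a bottleneck model (Sadeghi et al., 2019; Katriel, 2019), and Katz et al. (2023) study when periodic inputs help in bilinear systems.

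Our proof borrows from the classical fact that time averages of interior periodic Lotka–Volterra orbits are equilibria (Hofbauer & Sigmund, 1998). We need trajectory-dependent weights and a finite window, because our trajectories are noisy and need not be periodic. Our examples are instances of Parrondo's effect, in which switching between losing strategies wins (Harmer & Abbott, 1999). The second example uses the standard mechanism of a relaxation oscillator.

## 3 Problem Setting

Fix answers $[K]$ with $K\ge2$, a correct answer $g$, a baseline distribution $p$ with positive entries, and redraw probabilities $\alpha_b\in(0,1]$.

**Multi-Agent Debate.** In round 1, each of $N$ agents draws independently from $p$. Let $\mu_t$ be the vector of answer shares in round $t$. Agents update independently and simultaneously. Under weight $\rho$, an agent holding $c$ moves to $b$ with probability
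$$(1-\alpha_c)\mathbf 1\{b=c\}+\alpha_c\big[(1-\rho)p_b+\rho\mu_{t,b}\big].\tag{1}$$
The output is a plurality of round $T_0$, with ties broken uniformly. MV takes a plurality of $NT_0$ independent draws. SR runs one chain for $NT_0$ calls with $\rho=0$. In our examples, SR uses the same $\alpha$.

Write $a(u)=\sum_b\alpha_bu_b$. The population map and the correct-answer margin are
$$F_\rho(u)_b=(1-\alpha_b)u_b+a(u)\big[(1-\rho)p_b+\rho u_b\big],\qquad d(u)=u_g-\max_{b\ne g}u_b.$$

**Constant Weights.** We use the following results of Anonymous (2026, Lemmas A.1, A.3, A.4 and Equation 19). For $\rho\in[0,1)$, the map $F_\rho$ has a unique fixed point, given by
$$u^\star_{\rho,b}\propto\frac{p_b}{\alpha_b-z^\star_\rho},\qquad \sum_b\frac{\alpha_bp_b}{\alpha_b-z^\star_\rho}=\frac1{1-\rho},\qquad 0\le z^\star_\rho<\alpha_{\min}.\tag{2}$$
Its iterates converge to $u^\star_\rho$ uniformly in the starting point. As $N,T_0\to\infty$, the accuracies of MV and MAD tend to $\mathbf 1\{d(p)>0\}$ and $\mathbf 1\{d(u^\star_\rho)>0\}$, provided the respective margin is nonzero. The accuracy of SR tends to $u^\star_{0,g}$.

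**Definition 3.1 (Horizon-free gate).** *Fix $\bar\rho\in(0,1)$. Before each update, a gate $\pi$ assigns each agent a weight in $[0,\bar\rho]$. It may use the parameters, $g$, $N$, the history, and independent randomness, but not $T_0$. Its accuracy is $A^\pi(N,T_0)$, and its eventual error is*
$$E(\pi)=\limsup_{N,T_0\to\infty}\big(1-A^\pi(N,T_0)\big).$$

Thus $E(\pi)=0$ means that accuracy tends to one along every sequence with $N,T_0\to\infty$. We call a round *open* if all weights are $\bar\rho$ and *closed* if all are $0$. The two gates of Anonymous (2026) are:

- the *oracle rule*, which opens exactly when $\mu_{t,g}>p_g$;
- the *baseline-mode gate*, which opens exactly when $\mu_{t,\hat g}-p_{\hat g}>\tau$, where $\hat g$ is the mode of $p$ and $\tau\ge0$.

## 4 Theoretical Analysis

In this section, we determine when a gate can have eventual error zero.

### 4.1 The Best Constant Margin and the Lower Bound

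Define
$$D=\max_{0\le\rho\le\bar\rho}d(u^\star_\rho),\qquad q=(1-\bar\rho)\,\alpha_{\min}\,p_{\min}.$$
For $0<\delta\le1$, set
$$n=\Big\lceil\frac{320}{\delta q}\log\frac{160}{\delta q}\Big\rceil,\qquad m=1+\Big\lceil\frac{40}{\delta}\log\frac4q\Big\rceil,\qquad L(\delta)=mn+1.\tag{3}$$
Then $L(\delta)=O\big(\delta^{-2}q^{-1}\log^2(1/(\delta q))\big)$.

**Theorem 4.1 (Limits of horizon-free gating).** *Let $\bar\rho<1$.*

*(a) If $D>0$, some constant weight has eventual error zero.*

*(b) If $D<0$, put $\delta=|D|/2$ and $L=L(\delta)$. For every horizon-free gate $\pi$, every $N$, and every $t_0\ge1$,*
$$\sum_{T_0=t_0}^{t_0+L-1}\big(1-A^\pi(N,T_0)\big)\ \ge\ 1-L\,2^K e^{-N\delta^2q^2/12800}.\tag{4}$$
*In particular, $E(\pi)\ge1/L$.*

*(c) If $D<0$ and $K=2$, the accuracy of every gate tends to zero as $N,T_0\to\infty$.*

Table 1: Best eventual error among horizon-free gates with $\bar\rho<1$.

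| Margin | Answers | Best eventual error |
|---|---|---|
| $D>0$ | any $K$ | $0$, attained by a constant weight |
| $D<0$ | $K=2$ | $1$ |
| $D<0$ | $K\ge3$ | at least $1/L$; nearly attained for $K=3$ (Theorem 5.1) |

**Interpretation.** Part (b) is the main result. Neither the history nor the label lets a gate turn an answer that loses at every constant weight into a permanent winner.

By (2), $D>0$ holds exactly when some $z\in[0,z^\star_{\bar\rho}]$ satisfies the $K-1$ linear inequalities
$$p_g(\alpha_b-z)>p_b(\alpha_g-z),\qquad b\ne g.$$
The corresponding weight $\rho$ can be realized with on/off prompts. Since (1) is affine in $\rho$, it suffices to show peers to each agent independently with probability $\rho/\bar\rho$.

### 4.2 Proof Overview

A gated trajectory need not approach any equilibrium. We show that some weighted average of it does.

**Lemma 4.2 (An equilibrium in every window).** *Let $0<\delta\le1$ and $L=L(\delta)$. Suppose probability vectors $\mu_0,\dots,\mu_L$ and weights $\rho_t\in[0,\bar\rho]$ satisfy*
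$$\|\mu_{t+1}-F_{\rho_t}(\mu_t)\|_1\le\delta q/80\qquad(0\le t<L).$$
*Then some convex combination $\bar\mu$ of $\mu_1,\dots,\mu_{L-1}$ satisfies $\|\bar\mu-u^\star_\rho\|_1\le\delta$ for some $\rho\in[0,\bar\rho]$.*

The margin $d$ is concave. If $g$ led throughout the window, it would lead in $\bar\mu$ and nearly lead in $u^\star_\rho$. This gives (4).

To find the average, note that copying contributes $z_t\mu_t$ to the next state, where the scalar $z_t=\rho_ta(\mu_t)$ is common to all answers. Weights obeying $\omega_{t-1}=(1+z_t-\zeta)\omega_t$ therefore replace $z_t$ by a constant $\zeta$ in every coordinate at once. The summed updates become the equilibrium equation plus two boundary terms. The main work is to choose $\zeta$ and a subwindow on which both boundary terms are small. Appendix B does this by a pigeonhole argument.

## 5 What Gated Debate Can Do When Constant Weights Fail

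Theorem 4.1 guarantees only one loss per window. With three answers, little more can be guaranteed.

**Theorem 5.1 (Tightness up to logarithms).** *Fix $\bar\rho\in(0,1)$ and $\beta=\bar\rho/16$. For sufficiently small $\varepsilon>0$, take*
$$p=(1-9\varepsilon,\ 8\varepsilon,\ \varepsilon),\qquad \alpha=(1,\ \beta+32\varepsilon,\ \beta),\qquad g=2.$$

*(a) We have $D\le-1/5$. MV and every constant weight have limiting accuracy zero, and SR has limiting accuracy at most $8\varepsilon/\beta$.*

*(b) The oracle rule has limiting accuracy zero.*

*(c) For constants $c,C>0$ depending only on $\bar\rho$, the infimum over horizon-free gates satisfies*
$$\frac{c\,\varepsilon}{\log^2(1/\varepsilon)}\ \le\ \inf_\pi E(\pi)\ \le\ C\varepsilon\log(1/\varepsilon).$$
*The upper bound is attained by a periodic open/closed schedule with a uniformly random phase.*

**Interpretation.** With the gate open, the correct answer overtakes the common rival in $O(\log(1/\varepsilon))$ rounds. The rarer and slightly more stable rival then needs order $1/\varepsilon$ rounds to catch up. A short closed phase restarts the race.

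A gate told $T_0$ could align its phase with the final vote and reach accuracy one. The horizon-free assumption in Theorem 4.1 is therefore necessary.

The baseline-mode gate can also elect an answer that loses at every constant weight, and this can either help or hurt.

**Theorem 5.2 (The baseline-mode gate need not settle).** *For every $\bar\rho,\varepsilon\in(0,1)$, there are $K$, $p$, $\alpha$, a threshold $\tau>0$, and an answer $b\ne\hat g$ with the following properties.*

*(a) The answer $\hat g$ is the unique leader of $p$ and of $u^\star_\rho$ for every $\rho\in[0,\bar\rho]$.*

*(b) Under the baseline-mode gate,*
$$\liminf_{H\to\infty}\ \liminf_{N\to\infty}\ \frac1H\sum_{T_0=1}^H\Pr(\text{the vote in round }T_0\text{ returns }b)\ \ge\ 1-\varepsilon.$$

*(c) Along some sequence with $N,T_0\to\infty$, the gate returns $b$ with probability tending to one. Along another, it returns $\hat g$ with probability tending to one.*

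**Implications for algorithm design.** If $g=\hat g$, the gate's reference is correct. MV, always debate, and no-group revision then have limiting accuracy one, yet the gate's average accuracy is at most $\varepsilon$ in the sense of (b). If $g=b$, those three methods fail and the gate's average accuracy is at least $1-\varepsilon$. In either case its accuracy has no limit, so the limits proved for constant weights do not extend to this gate.

## 6 Discussion and Conclusion

For $\bar\rho<1$ and $D\ne0$, horizon-free gates reach limiting accuracy one on exactly the same questions as constant weights. When $D<0$, they can still come close, and the smallest attainable error scales as $p_{\min}$ up to logarithmic factors on the family of Theorem 5.1.

A factor of $\log^3(1/p_{\min})$ remains between our two bounds. Theorem 5.2 uses very many answers and a tuned threshold, and it takes $N\to\infty$ first. Our conclusions concern large groups in the answer-level model, so they do not contradict the five-agent experiments of Anonymous (2026).

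## References

Anonymous. No one wins forever: Rethinking voting, self-refinement, and debate of LLM agents. Submission to ICLR 2027, 2026.

H. K. Choi, J. Zhu, and S. Li. Debate or vote: Which yields better decisions in multi-agent large language models? *NeurIPS*, 2025.

Y. Du, S. Li, A. Torralba, J. B. Tenenbaum, and I. Mordatch. Improving factuality and reasoning in language models through multiagent debate. arXiv:2305.14325, 2023.

G. P. Harmer and D. Abbott. Losing strategies can win by Parrondo's paradox. *Nature*, 402:864, 1999.

J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

G. Katriel. Optimality of constant inflow for a linear system with a bottleneck entrance. arXiv:1912.05496, 2019.

R. Katz, T. Kriecherbauer, L. Grüne, and M. Margaliot. On the gain of entrainment in a class of weakly contractive bilinear control systems with applications to the master equation and the ribosome flow model. arXiv:2307.03568, 2023.

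J. F. C. Kingman. A simple model for the balance between selection and mutation. *Journal of Applied Probability*, 15:1–12, 1978.

X. Li, M. Liu, and C. Yuen. Measuring collapse and correction in homogeneous-panel LLM debate. arXiv:2609.35279, 2026.

M. Sadeghi, M. A. Al-Radhawi, M. Margaliot, and E. D. Sontag. No switching policy is optimal for a positive linear system with a bottleneck entrance. arXiv:1905.08872, 2019.

L. Yuan. Kingman's model with random mutation probabilities: convergence and condensation I. arXiv:2001.07033, 2020.

Q. Zhang, J. Chen, Z. Hu, and C. Chen. Consensus without verification: When does multi-agent debate outperform majority voting? arXiv:2612.20577, 2026.

## A Auxiliary Results

Suppose agent $i$ holds $X_{i,t}$ and receives weight $\rho_{i,t}$. Define the effective weight and the sampling error by
$$\rho_t=\frac{\sum_i\alpha_{X_{i,t}}\rho_{i,t}}{\sum_i\alpha_{X_{i,t}}}\in[0,\bar\rho],\qquad \xi_t=\mu_{t+1}-F_{\rho_t}(\mu_t).$$

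**Lemma A.1 (Sampling error).** *For every gate and $x>0$, conditionally on the history and the chosen weights,*
$$\Pr(\|\xi_t\|_1>x)\le2^Ke^{-Nx^2/2}.$$

*Proof.* Averaging (1) over agents shows that $\xi_t$ has conditional mean zero. Its coordinates sum to zero, so
$$\|\xi_t\|_1=2\max_{S\subseteq[K]}\sum_{b\in S}\xi_{t,b}.$$
For each $S$, this sum is a centered average of $N$ conditionally independent indicators. Apply Hoeffding's inequality and a union bound. □

The maps $F_\rho$ are uniformly Lipschitz. Hence, over any fixed number of updates, the group follows the maps $F_{\rho_t}$ up to an error that tends to zero in probability as $N\to\infty$. This holds uniformly in the starting round and state. We call this fact *tracking*.

## B Proof of Theorem 4.1

We first prove the averaging lemma and then apply it to the vote.

### B.1 Proof of Lemma 4.2

Put $\theta=\delta/20$, $z_t=\rho_ta(\mu_t)\in[0,\bar\rho]$, and $w_t=(1-\rho_t)a(\mu_t)$. Then
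$$\mu_{t+1,b}=(1+z_t-\alpha_b)\mu_{t,b}+w_tp_b+\xi_{t,b},\qquad w_tp_b\ge q,\qquad\|\xi_t\|_1\le\theta q/4.\tag{5}$$
Split $\{1,\dots,mn\}$ into consecutive blocks $I_1,\dots,I_m$ of length $n$. By the intermediate value theorem, there is $\zeta_j\in[0,\bar\rho]$ with
$$\prod_{t\in I_j}(1+z_t-\zeta_j)=1.\tag{6}$$
Every factor lies in $(0,2]$. Let $\gamma_j=\alpha_{\min}-\zeta_j\le1$. We repeatedly use $\log(1+x)\ge x/2$ for $x\in[0,1]$.

**Step 1: every $\gamma_j$ is at least $q/4$.** Take $b$ with $\alpha_b=\alpha_{\min}$. By (5), we have $\mu_{t,b}\ge q/2$ for $t\ge1$, and
$$\mu_{t+1,b}\ge(1+z_t-\alpha_{\min}+q/2)\,\mu_{t,b}.$$
Suppose $\gamma_j<q/4$. For $t\in I_j$, this multiplier is at least $(1+z_t-\zeta_j)(1+q/8)$. Multiplying over the block and using (6) gives $1\ge(q/2)e^{nq/16}$, which contradicts (3).

**Step 2: choosing two blocks.** Some $j<m$ has $\gamma_{j+1}\le(1+\theta)\gamma_j$. Otherwise, (3) would give $\gamma_m>e^{(m-1)\theta/2}q/4\ge1$. Fix such a $j$, and set
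$$\zeta=\zeta_j,\qquad\gamma=\gamma_j,\qquad\eta=\theta\gamma\ge\theta q/4.$$
Then $\zeta_{j+1}\ge\zeta-\eta$. Write $I=I_j\cup I_{j+1}=\{s+1,\dots,s+2n\}$.

**Step 3: weights that are small at both ends.** Let $c_t=\zeta+\eta$ on $I_j$ and $c_t=\zeta-2\eta$ on $I_{j+1}$. Since $c_t<\alpha_{\min}\le1$, there are positive numbers $\omega_s,\dots,\omega_{s+2n}$ with
$$\omega_{t-1}=(1+z_t-c_t)\,\omega_t\quad(t\in I),\qquad\sum_{t\in I}\omega_t=1.\tag{7}$$
On $I_j$, the factor in (7) is at most $(1+z_t-\zeta_j)(1-\eta/2)$. On $I_{j+1}$, it is at least $(1+z_t-\zeta_{j+1})(1+\eta/2)$. Since $\omega_{s+n}\le1$, equations (6) and (3) give
$$\max\{\omega_s,\omega_{s+2n}\}\le e^{-n\eta/4}\le e^{-n\theta q/16}\le\theta q/8\le\eta/2.$$

**Step 4: the averaged equation.** Let $\bar\mu=\sum_{t\in I}\omega_t\mu_t$, $\bar w=\sum_{t\in I}\omega_tw_t$, and $\bar a=a(\bar\mu)$. Multiply (5) by $\omega_t$ and sum over $I$. By (7), the sum telescopes to
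$$(\alpha_b-\zeta)\bar\mu_b=\bar wp_b+e_b,\tag{8}$$
where
$$e=\sum_{t\in I}\omega_t\big[(c_t-\zeta)\mu_t+\xi_t\big]+\omega_s\mu_{s+1}-\omega_{s+2n}\mu_{s+2n+1}.$$
Thus $\|e\|_1\le2\eta+\eta+\eta=4\eta$.

Define $\rho=\sum_{t\in I}\omega_ta(\mu_t)\rho_t/\bar a\in[0,\bar\rho]$ and $z=\rho\bar a$. Then $\bar w=(1-\rho)\bar a$. Summing (8) over $b$ gives $|z-\zeta|\le4\eta$. Therefore
$$(\alpha_b-z)\bar\mu_b=(1-\rho)\bar a\,p_b+e'_b,\qquad\|e'\|_1\le8\eta,\qquad\alpha_b-z\ge\gamma-4\eta>0.\tag{9}$$

**Step 5: comparison with the equilibrium.** Let $a^\star=a(u^\star_\rho)$. The fixed-point equation is $(\alpha_b-\rho a^\star)u^\star_{\rho,b}=(1-\rho)a^\star p_b$. Subtracting it from (9) gives
$$\bar\mu_b-u^\star_{\rho,b}=(\bar a-a^\star)\frac{(1-\rho)p_b+\rho u^\star_{\rho,b}}{\alpha_b-z}+\frac{e'_b}{\alpha_b-z}.$$
The first terms on the right all have the same sign, and the left side sums to zero over $b$. So the $\ell_1$ norm of the first terms is at most that of the second terms. Since $\theta\le1/20$,
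$$\|\bar\mu-u^\star_\rho\|_1\le\frac{16\eta}{\gamma-4\eta}=\frac{16\theta}{1-4\theta}\le20\theta=\delta.\qquad\square$$

### B.2 From the Average to the Vote

**Part (a).** Use a weight attaining $D$ and the constant-weight limit in Section 3.

**Part (b).** By Lemma A.1, the $L$ updates leaving rounds $t_0,\dots,t_0+L-1$ all have error at most $\delta q/80$, except with probability at most $L2^Ke^{-N\delta^2q^2/12800}$. On this event, apply Lemma 4.2 to the realized trajectory and effective weights. The function $d$ is concave and 1-Lipschitz in $\ell_1$, so
$$\min_{t_0\le t<t_0+L}d(\mu_t)\le d(\bar\mu)\le D+\delta<0.$$
Hence the vote is wrong in at least one round of the window.

Because the gate is horizon-free, this single process determines $A^\pi(N,T_0)$ for every $T_0$. Taking expectations proves (4). Letting $N,t_0\to\infty$ gives $E(\pi)\ge1/L$.

**Part (c).** Let $x$ be the share of $g$, let $b$ be the other answer, and put $\sigma=(1-\rho)p_g+\rho x$. The next share under $F_\rho$ is
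$$f_\rho(x)=x(1-\alpha_g+\alpha_g\sigma)+(1-x)\alpha_b\sigma.$$
This expression increases with $\sigma$, and $1-\alpha_g+\alpha_g\sigma\ge\sigma\ge\alpha_b\sigma$. So $f_\rho$ is nondecreasing in $x$. It is also affine in $\rho$, which gives $f_\rho\le G:=\max\{f_0,f_{\bar\rho}\}$.

The iterates $G^k(1)$ decrease to a fixed point of $G$. That point is fixed by $f_0$ or $f_{\bar\rho}$, so it lies below $1/2$ when $D<0$. Choose $k$ with $G^k(1)<1/2$ and apply tracking to the last $k$ updates. □

## C Proofs for Gated Debate

A prime denotes the value after one update.

### C.1 Proof of Theorem 5.1

Assume throughout that $\varepsilon\le\beta/32$. Then $p_1\ge1/2$ and $\alpha_2\le\bar\rho/8$.

**Part (a).** Since $0\le z^\star_\rho<\beta$, equation (2) gives
$$\frac{u^\star_{\rho,2}}{u^\star_{\rho,1}}\le\frac{8\varepsilon}{(1/2)\cdot32\varepsilon}=\frac12.$$
If $M$ is the largest equilibrium share, then $1\le2M+M/2$. The margin is therefore at most $-M/2\le-1/5$. Also, $d(p)<0$ and $u^\star_{0,2}\le p_2/\alpha_2\le8\varepsilon/\beta$. The limits in Section 3 finish the proof.

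**Part (b).** Put $c_0=(1-\bar\rho)\beta/4$ and $c_1=p_2c_0/4$. Consider a stretch of updates with sampling errors at most $c_1$. Since $F_\rho(u)_1\ge2c_0$, answer 1 has share at least $c_0$ after the first update. For small $\varepsilon$, it follows that
$$a(\mu_t)-\alpha_2\ge(1-\beta)c_0-32\varepsilon\ge c_0/2.$$
Now use the identity
$$F_\rho(u)_2-p_2=(1-\alpha_2+\rho a(u))(u_2-p_2)+p_2\big(a(u)-\alpha_2\big).$$
If $\mu_{t,2}>p_2$, the same inequality holds in the next round. Otherwise the gate is closed, and $\mu_{t,2}$ rises by at least $c_1$. Thus the oracle rule opens within $3+1/c_1$ rounds and stays open for the rest of the stretch.

By Lemma A.1, for each fixed $k$, the last $k$ updates are open with probability tending to one as $N,T_0\to\infty$. Choose $k$ so that $F_{\bar\rho}^k$ maps every state to within $1/10$ of $u^\star_{\bar\rho}$. Tracking and part (a) show that accuracy tends to zero.

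**Part (c).** The lower bound is Theorem 4.1(b), with $\delta\ge1/10$ and $q=(1-\bar\rho)\beta\varepsilon$.

For the upper bound, repeat $n_0$ closed rounds followed by $n_1$ open rounds, where
$$n_0=\lceil2\beta^{-1}\log(1/\varepsilon)\rceil,\qquad n_1=\lfloor1/(64\varepsilon)\rfloor.$$
We follow one noise-free period from an arbitrary state. Write $x=u_3/u_2$ and $y=u_2+u_3$.

The map $F_0$ is a Markov kernel whose rows all dominate $\beta p$, so it contracts $\ell_1$ distances by $1-\beta$. The closed phase therefore ends within $2\varepsilon^2$ of $u^\star_0$. As $\varepsilon\to0$,
$$u^\star_{0,2}=(8+o(1))\,\varepsilon/\beta,\qquad u^\star_{0,3}=(1+o(1))\,\varepsilon/\beta.$$
So the open phase starts with $x\le1/6$ and $y\ge\varepsilon$.

In an open round, with $z=\bar\rho a(u)$ and $w=(1-\bar\rho)a(u)$,
$$x'=\frac{(1-\alpha_3+z)u_3+wp_3}{(1-\alpha_2+z)u_2+wp_2}\le\max\{(1+64\varepsilon)x,\ 1/8\}.$$
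Hence $x\le e/6<1/2$ throughout the open phase. Since $a(u)\ge1-y$, we also have
$$y'\ge y\big[1-\bar\rho/8+\bar\rho(1-y)\big].$$
For $y\le3/4$, the right side is at least $(1+\bar\rho/8)y$. On $[3/4,1]$, it is concave and at least $3/4$ at both endpoints. So after $n_2=O(\bar\rho^{-1}\log(1/\varepsilon))$ open rounds, $y\ge3/4$ for the rest of the phase. In those rounds $u_2\ge1/2$, $u_1\le1/4$, and $u_3\le u_2/2$, which gives $d(u)\ge1/4$.

Start the schedule at a uniformly random position in its period. For every large $T_0$, round $T_0$ is one of these good rounds except with probability at most $(n_0+n_2+1)/(n_0+n_1)=O(\varepsilon\log(1/\varepsilon))$. Tracking over one period proves the bound on $E(\pi)$. □

### C.2 Proof of Theorem 5.2

Put $\lambda=\varepsilon/4$ and $y_+=\bar\rho/32$. We first choose a small $\kappa_0\le y_+/24$ and then a much smaller $h>0$. The estimates below hold for every $\kappa\in[\kappa_0/2,\kappa_0]$.

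**Construction.** There are four classes of answers.

| Class | Redraw probability | Total baseline mass | Members |
|---|---|---|---|
| $M$ | $1/2$ | $1/2$ | $\hat g$ has mass $h$; the others have less |
| $U$ | $1$ | $1/2-(1+\lambda)h^2$ | each has mass below $h$ |
| $S$ | $h$ | $h^2$ | more than $1/((1-\bar\rho)h^2)$ answers of equal mass |
| $\{b\}$ | $(1+\lambda)h$ | $\lambda h^2$ | one answer |

Set $\tau=h(1/3-2\kappa)$. Let $u_t$ be the noise-free gated trajectory starting from $p$. By induction, $u_{t,c}/p_c$ is a nonincreasing function of $\alpha_c$ alone. By (2), the same holds at each equilibrium.

Consequently, $\hat g$ strictly leads every other member of $M\cup U$. It also strictly leads every member of $S$, because its share is at least $(1-\bar\rho)h^2>1/|S|$. Only $\hat g$ and $b$ can lead.

**Part (a).** The answer $\hat g$ is the unique mode of $p$. Since $0\le z^\star_\rho<h$,
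$$\frac{u^\star_{\rho,b}}{u^\star_{\rho,\hat g}}=\lambda h\,\frac{1/2-z^\star_\rho}{(1+\lambda)h-z^\star_\rho}\le\frac12.$$

**Part (b).** Let $v$ and $y$ be the total shares of $M$ and $S$, and let $\phi=u_b/(\lambda h)$. Since $u_{\hat g}=2hv$, the gate is open exactly when $v>2/3-\kappa$. Moreover, $b$ is the unique leader whenever $\phi>2/\lambda$.

Put $Y=(1-h)y+(1-\alpha_b)u_b$. Monotonicity gives $u_b\le y$, so $y/2\le Y\le2y$. With $a=a(u)=1-v/2-Y$, the updates are
$$\begin{aligned}
v'-\tfrac23&=\tfrac14\big(v-\tfrac23\big)-\tfrac12Y+\rho_ta\big(v-\tfrac12\big),\\
y'&=(1-h+\rho_ta)\,y+(1-\rho_t)ah^2,\\
\phi'&=\big(1-(1+\lambda)h+\rho_ta\big)\phi+(1-\rho_t)ah.
\end{aligned}\tag{10}$$

*Open rounds.* Here $v>5/8$ and $a\ge v/2\ge5/16$, so $\bar\rho a(v-1/2)\ge y_+$. By (10), the next round is also open if $y\le y_+$. For small $h$, we also have $y'\ge(1+\bar\rho/4)y$. Every open phase therefore ends, and the next closed phase starts with $y>y_+$.

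*Closed rounds.* Here $v'-2/3\le-\kappa/4-y/4$, so the next round is also closed if $y\ge3\kappa$. In addition,
$$(1-h)y\le y'\le(1-h)y+h^2.$$
If the gate stays closed, $y$ falls to at most $\kappa/2$ and remains there. From then on,
$$2/3-v'\le(2/3-v)/4+\kappa/2,$$
so the gate opens within $n_\kappa=\lceil\log_4(3/\kappa)\rceil$ further rounds.

*Cycles.* The phases thus alternate forever. Call an open phase together with the next closed phase a *cycle*. From the end of the first open phase onward, for small $h$,
$$y\ge(1-h)^{n_\kappa+1}\kappa/2\ge\kappa/4.$$
Closed rounds then satisfy $y'\le(1-h+4h^2/\kappa)y<y$, and open phases have length bounded independently of $h$. Put $\ell=\log(1/\kappa)$. For small $h$, every cycle after the first has length at most
$$\frac{\log(2/\kappa)}{h-4h^2/\kappa}+O_{\kappa_0,\bar\rho}(1)\le\frac{\ell+1}{h}.\tag{11}$$

*The start of a cycle.* Consider a cycle after the first. The preceding closed phase takes $y$ from above $24\kappa$ to below $3\kappa$. Let $k=\lceil1/h\rceil$, so that $(1-h)^{-k}\le4$ for small $h$. That phase lasts at least $k$ rounds, and $y\le12\kappa$ in its last $k$ rounds. In those rounds $a\ge1/2-24\kappa\ge1/4$. The cycle therefore starts with
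$$\phi\ge\frac h4\sum_{i=0}^{k-1}(1-2h)^i\ge\frac{1-e^{-2}}8>\frac1{10},\qquad\text{so}\qquad\frac\phi y\ge\frac1{30\kappa}.$$

*Rounds won by $b$.* In every round of the cycle, for small $h$,
$$\frac{\phi'/y'}{\phi/y}\ge\frac{1-(1+\lambda)h+\rho_ta}{1-h+\rho_ta+4h^2/\kappa}\ge e^{-2\lambda h}.$$
By (11), $\phi/y\ge e^{-2\lambda(\ell+1)}/(30\kappa)$ throughout the cycle. Hence $b$ is the unique leader whenever
$$y>y_*:=\frac{60\kappa}{\lambda}\,e^{2\lambda(\ell+1)}.$$
The cycle's closed phase starts above $y_+$. It continues while $y>y_*$, since $y_*>3\kappa$, and it satisfies $y'\ge(1-h)y$. So $b$ leads for at least $(1-h)h^{-1}\log(y_+/y_*)$ rounds. By (11), the fraction of the cycle in which $b$ leads is at least
$$(1-h)\,\frac{(1-2\lambda)\ell-2\lambda-\log\big(60/(\lambda y_+)\big)}{\ell+1}.$$
This exceeds $1-4\lambda=1-\varepsilon$ when $\kappa_0$ and then $h$ are small enough.

*Finite groups.* The parameters $p$ and $\alpha$ do not depend on $\kappa\in[\kappa_0/2,\kappa_0]$. Finite open/closed sequences starting from $p$ produce only countably many values of $v$. Choose $\kappa$ so that $2/3-\kappa$ is none of them. Then $u_t$ never lies on the gate's threshold. Induction using Lemma A.1 gives $\mu_t\to u_t$ in probability for each fixed $t$. Since cycle lengths are bounded, part (b) follows.

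**Part (c).** The answer $b$ is the unique leader of $u_t$ infinitely often. Taking $g=b$, part (a) gives $D<0$. Lemma 4.2 with zero noise then shows that $b$ strictly trails in infinitely many rounds, and $\hat g$ is the unique leader in those rounds. Along either sequence of rounds, let $N$ grow fast enough that the vote returns the leader of $u_t$ with probability tending to one. □
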